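# Sharp Rates for Tempering on Two Normal Peaks, and the Hardness of Finding a Narrow Peak

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woodard, Schmidler and Huber showed that tempering mixes torpidly on two normal peaks of unequal variance, and conjectured that sampling in the presence of narrow peaks is NP-hard. We find the sharp form of both statements for equally weighted mixtures of two normals in $\mathbb R^M$. For polynomially bounded means and covariances and small random-walk steps, we determine the best spectral gap of parallel tempering up to polynomial factors. The same formula holds for simulated tempering with polynomially many temperatures. A dichotomy follows, for targets specified up to a rotation and an inverse polynomial relative error: either tempering is at most polynomially faster than Metropolis-Hastings, or it is within a polynomial factor of the best black-box sampler.

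For two spherical peaks with fixed unequal variances, at distance of order $\sqrt M$ and with relative error $e^{-\sqrt M}$, we compute the exact exponents of all three methods. If such a density is given by a circuit, sampling takes polynomial time when the narrow component is at least as high as the wide one at the wide one's center, and is otherwise NP-hard under randomized reductions. Tempering is torpid on both sides of this threshold.

**Key words:** Markov chain, tempering, spectral gap, query complexity, NP-hardness.

**AMS Subject Classification:** Primary 65C40; Secondary 60J22, 68Q17.

## 1 Introduction

Parallel and simulated tempering [4; 12] help a Markov chain move between modes by coupling it to chains on flattened copies of the target. Madras and Zheng [11] and Woodard, Schmidler and Huber [18] proved that this can reduce an exponential relaxation time to a polynomial one. Later lower bounds on the spectral gap include those of Lee and Shen [9] and, for mixtures whose components have a common shape, Ge, Lee and Risteski [3] and Zhou [20].

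Woodard, Schmidler and Huber [19] showed that unequal shapes can defeat tempering. A narrow peak loses its mass when heated, which they call low *persistence*. They deduced torpid mixing for a truncated version of

$$\tfrac12N_M(z;-1_M,\sigma_1^2I)+\tfrac12N_M(z;1_M,\sigma_2^2I),\qquad \sigma_1>\sigma_2, \tag{1}$$

without identifying the exponential rate. They closed with the suspicion that narrow peaks at unknown locations make sampling NP-hard, so that tempering would fail only where every method fails.

The closest subsequent result is due to Ge, Lee and Risteski [3]. They give a perturbed mixture of two normals, with variances differing by a constant factor, on which any sampler needs exponentially many evaluations. He and Zhang [5] find the worst-case number of evaluations over smooth densities of bounded second moment, up to a constant in the exponent. Neither result gives the exponent for a specified pair of peaks, or applies to a sampler that can read the program computing the density. Talwar [16] proves NP-hardness of sampling, with a sharp threshold, for a different family of targets. Rudzis [13] obtains rapid mixing for two spherical peaks of comparable height, using other intermediate distributions.

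Here we show that one explicit convex function $J(\beta)$ governs the two-peak problem. The relaxation time of Metropolis-Hastings has exponent $J(1)$, and that of optimally tuned tempering has exponent $\min_{\beta\le1}J(\beta)$ (Theorem 3.1). A lower bound for all black-box samplers (Theorem 3.2) then shows that tempering is either no better than Metropolis-Hastings or optimal, up to polynomial factors (Corollary 3.2).

In Section 4.1 we evaluate the exponents for (1) and find three regimes. In Section 4.2 we prove the NP-hardness suspected in [19], for circuits promised to compute a rotated copy of (1) to high relative accuracy, and we locate the exact threshold at which it begins. The parameters plotted in [19, Figure 1] lie on the easy side, so tempering does fail on problems that other methods solve. Section 4.3 gives a mixture that is hard for every black-box sampler although both peaks persist. All of our lower bounds for general samplers allow the target a small pointwise relative error, as in [3].

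## 2 Preliminaries

For a kernel $P$ reversible with respect to $\nu$, write

$$\mathscr E_P(u)=\tfrac12\iint(u(x)-u(y))^2\nu(dx)P(x,dy),\qquad \mathbf{Gap}(P)=\inf_u\frac{\mathscr E_P(u)}{\mathrm{Var}_\nu(u)}.$$

### 2.1 Two Normal Peaks

After an affine change of variables, any equally weighted mixture of two normal densities on $\mathbb R^M$, $M\ge2$, has the form

$$\pi=\tfrac12(g_1+g_2),\qquad g_1=N_M(\cdot\,;0,I),\quad g_2=N_M(\cdot\,;\mu,\Sigma),\quad \Delta:=-\tfrac12\ln\det\Sigma\ge0 .$$

The size of the problem is a number $L\ge\max\{2,\sqrt M\}$ such that $|\mu|\le L$ and $L^{-1}I\preceq\Sigma\preceq LI$. The letters $c,C$ denote positive absolute constants. We write $X\asymp Y$ for $cY\le X\le CY$. We write $X\lesssim Y$ for $X\le L^CY$, and $X\approx Y$ when $X\lesssim Y\lesssim X$.

Let $U_1(z)=|z|^2/2$ and $U_2(z)=\frac12(z-\mu)^T\Sigma^{-1}(z-\mu)-\Delta$, so that $g_j=g_1(0)e^{-U_j}$. For $t\in[0,1]$, completing the square gives

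$$(1-t)U_1(z)+tU_2(z)=m(t)+\tfrac12(z-z_t)^TH_t(z-z_t), \tag{2}$$

where $H_t=(1-t)I+t\Sigma^{-1}$, $z_t=tH_t^{-1}\Sigma^{-1}\mu$, and

$$m(t)=\tfrac12t(1-t)\,\mu^T\big(tI+(1-t)\Sigma\big)^{-1}\mu-t\Delta. \tag{3}$$

Put $D(t)=\frac12\ln\det H_t$. The function $D$ is concave. So is $m$, being a minimum of affine functions of $t$, and $|m|\le L^3$. By (2), for $\beta>0$,

$$\frac{\int g_1^{\beta(1-t)}g_2^{\beta t}}{\int g_1^\beta}=e^{-D(t)-\beta m(t)}. \tag{4}$$

For $\beta\ge0$ define

$$J(\beta)=\max_{t\in[0,1]}\{D(t)+\beta m(t)\}.$$

This function is convex and $L^3$-Lipschitz. Its value $J(1)$ is the Chernoff information [2] between the two peaks.

A measurable function $f$ is *$\tau$-close* to $\pi$ if $e^{-\tau}\pi\le f\le e^\tau\pi$ everywhere.

### 2.2 Parallel and Simulated Tempering

A *ladder* is a sequence $0<\beta_0<\dots<\beta_N=1$. For a target $f$, let $\phi_k=f^{\beta_k}/\int f^{\beta_k}$. Let $T_k$ be the Metropolis-Hastings kernel for $\phi_k$ whose proposal $S(z,\cdot)$ is uniform on $z+E$. Here $E$ is any fixed centered ellipsoid with semi-axes in $[L^{-2},L^{-1}]$. Write $P_{mh}=T_N$.

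We use the tempering chains of [19]. Parallel tempering is $P_{pt}=QTQ$, with stationary density $\pi_{pt}(x)=\prod_k\phi_k(x_k)$. The kernel $T$ applies $T_k$ at a uniformly chosen level. The kernel $Q$ proposes to exchange two coordinates and accepts by the Metropolis rule. The pair may be uniform among adjacent pairs or among all pairs.

Simulated tempering is $P_{st}=Q'T'Q'$, with stationary density $\phi_k(z)/(N+1)$. The kernel $T'$ applies $T_k$ to $z$. The kernel $Q'$ is a Metropolis update of $k$, proposing either a neighboring level or a uniform one. Each of $T,Q,T',Q'$ holds with probability $1/2$.

Call a ladder *regular* if $\beta_0\ge L^{-4}$, $N\le L^7$, and $\beta_{k+1}/\beta_k\le1+1/M$ for all $k$. The *standard ladder* is geometric with ratio $1+L^{-3}$, descending from $1$ to the first value at most $L^{-3}$. It is regular, and every point of $[0,1]$ is within $L^{-3}$ of it.

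### 2.3 Black-Box Samplers

For an orthogonal matrix $R$ let $\pi^R(z)=\pi(R^{-1}z)$. This leaves $g_1$, $D$ and $m$ unchanged.

Fix $\tau\in(0,1/100]$. A *black-box sampler* is a randomized algorithm that knows $\mu,\Sigma,\tau$ and evaluates an unknown function $f$ at no more than $q$ adaptively chosen points. It may also evaluate derivatives where they exist. Whenever $f$ is $\tau$-close to some $\pi^R$, its output must be within $1/10$ of $\pi^R$ in total variation. Let $\mathbf{Cost}(\tau)$ be the least possible value of $q+1$.

## 3 Matching Bounds for Tempering Chains and General Samplers

The following two theorems are proved in the Appendix.

**Theorem 3.1.** *Let $f$ be $1$-close to $\pi$. For any ladder, with $J_*=\min_kJ(\beta_k)$,*

$$\mathbf{Gap}(P_{pt})\le Ce^{-J_*},\qquad \mathbf{Gap}(P_{st})\le C(N+1)e^{-J_*}.$$

*If the ladder is regular, then $\mathbf{Gap}(P_{pt})\approx\mathbf{Gap}(P_{st})\approx e^{-J_*}$.*

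Define

$$\Gamma_{mh}=J(1),\qquad \Gamma_{temp}=\min_{\beta\in[0,1]}J(\beta),\qquad \Gamma_{bb}(b)=\max\{D(t):t\in[0,1],\ m(t)\ge bt\}.$$

**Theorem 3.2.** *For $\tau\in(0,1/100]$ and $b=\ln(2/\tau)$,*

$$\mathbf{Cost}(\tau)\ge \frac{e^{\Gamma_{bb}(b)}}{8\sqrt L}.$$

Theorem 3.1 shows that one ladder is nearly optimal for every pair of peaks of a given size.

**Corollary 3.1.** *Let $f$ be $1$-close to $\pi$. Then $\mathbf{Gap}(P_{mh})\approx e^{-\Gamma_{mh}}$. With the standard ladder, both tempering chains have gap $\approx e^{-\Gamma_{temp}}$. For every ladder, $\mathbf{Gap}(P_{pt})$ and $\mathbf{Gap}(P_{st})/(N+1)$ are at most $Ce^{-\Gamma_{temp}}$. Moreover $\mathbf{Cost}(\tau)\lesssim e^{\Gamma_{temp}}$ for $\tau\le1/100$, and parallel tempering achieves this bound.*

*Proof.* The first claim is the case $N=0$ of Theorem 3.1. The next two hold because $J_*\ge\Gamma_{temp}$ for every ladder, while $J_*\le\Gamma_{temp}+1$ for the standard one.

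For the last claim, start the levels independently from $N(0,I/\beta_k)$. By (9) in the Appendix, this law has density at most $C^{N+1}$ with respect to $\pi_{pt}$. Hence $C(N+1)/\mathbf{Gap}(P_{pt})$ steps bring the last coordinate within $1/100$ of $f/\int f$, which is within $2\tau$ of $\pi^R$. No normalizing constants are needed. □

The function $D(t)+\beta m(t)$ is continuous, concave in $t$ and affine in $\beta$. The minimax theorem [14] therefore gives

$$\Gamma_{temp}=\max_{t\in[0,1]}\big[D(t)+\min\{0,m(t)\}\big]. \tag{5}$$

This leads to the dichotomy.

**Corollary 3.2.** *Let $\tau\in(0,1/100]$ and let $f$ be $\tau$-close to $\pi$. At least one of the following holds.*

1. *For every ladder, $\mathbf{Gap}(P_{pt})$ and $\mathbf{Gap}(P_{st})/(N+1)$ are $\lesssim\tau^{-1}\mathbf{Gap}(P_{mh})$.*
2. *For the standard ladder, $\tau/\mathbf{Gap}(P_{pt})\lesssim\mathbf{Cost}(\tau)\lesssim1/\mathbf{Gap}(P_{pt})$.*

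*Proof.* Let $b=\ln(2/\tau)$, and let $t^*$ maximize $W(t)=D(t)+\min\{0,m(t)-bt\}$. By (5),

$$\Gamma_{temp}-b\le W(t^*)\le\Gamma_{temp}.$$

If $m(t^*)\ge bt^*$, then $\Gamma_{bb}(b)\ge W(t^*)\ge\Gamma_{temp}-b$. Theorem 3.2 and Corollary 3.1 give the second alternative.

Otherwise $W$ agrees near $t^*$ with the concave function $D(t)+m(t)-bt$. Then $t^*$ is a local, and hence global, maximum of that function. It follows that $\Gamma_{temp}\ge W(t^*)\ge\Gamma_{mh}-b$, and Corollary 3.1 gives the first alternative. □

When $L$ and $1/\tau$ are polynomial in $M$, a superpolynomial gain of parallel tempering over Metropolis-Hastings thus implies that no black-box sampler improves on it by more than a polynomial factor.

## 4 Examples

### 4.1 Three Regimes for Normals with Unequal Variances

Fix $\sigma_1>\sigma_2$ in (1) and let $M\to\infty$. Put

$$a=\frac{\sigma_1^2}{\sigma_2^2}-1,\qquad \ell=\ln(1+a),\qquad s=\frac4{\sigma_2^2}.$$

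The map $z\mapsto(z+1_M)/\sigma_1$ gives $\Sigma=I/(1+a)$ and $|\mu|^2=sM/(1+a)$. Taking $L=\sigma_1M$ covers the proposal used in [19], a ball of radius $1/M$ in the original coordinates. We have

$$D(t)=\frac M2\ln(1+at),\qquad m(t)=\frac{Mt}2\left[\frac{s(1-t)}{1+at}-\ell\right]. \tag{6}$$

In the variable $\lambda=1+at$, the sum $D+m$ equals $M\psi(\lambda)$, where

$$\psi(\lambda)=\frac12\left[\ln\lambda+\frac{s(\lambda-1)(1+a-\lambda)}{a^2\lambda}-\frac{\ell(\lambda-1)}a\right].$$

The function $\psi$ is strictly concave and vanishes at $1$ and $1+a$. Its maximizer $\lambda_1\in(1,1+a)$ is the positive root of

$$(s+a\ell)\lambda^2-a^2\lambda-s(1+a)=0. \tag{7}$$

Define

$$\lambda_0=\max\left\{1,\frac{s(1+a)}{s+a\ell}\right\},\qquad \kappa_{bb}=\tfrac12\ln\lambda_0,\qquad \kappa_{mh}=\psi(\lambda_1).$$

Let $\kappa_{temp}$ equal $\kappa_{mh}$ if $s\le\ell+a$, and $\kappa_{bb}$ otherwise. In this section and the next, $\tau=e^{-\sqrt M}$.

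**Theorem 4.1.** *For the mixture (1), $\Gamma_{mh}=\kappa_{mh}M$, $\Gamma_{temp}=\kappa_{temp}M$, and $\mathbf{Cost}(\tau)=e^{(\kappa_{bb}+o(1))M}$. The exponents coincide at $s=\ell+a$, and are otherwise ordered as follows.*

| Range | Exponents |
|---|---|
| $s\le\ell$ | $0=\kappa_{bb}<\kappa_{temp}=\kappa_{mh}$ |
| $\ell<s<\ell+a$ | $0<\kappa_{bb}<\kappa_{temp}=\kappa_{mh}$ |
| $s>\ell+a$ | $0<\kappa_{bb}=\kappa_{temp}<\kappa_{mh}$ |

*When $s\le\ell$ and $M$ is large, $M+1$ evaluations suffice.*

*Proof.* The formula for $\Gamma_{mh}$ is immediate. By (6), $m\ge0$ exactly when $\lambda\le\lambda_0$, and $\psi(\lambda_0)=\kappa_{bb}$. The function in (5) is therefore $\frac M2\ln\lambda$ up to $\lambda_0$ and $M\psi(\lambda)$ afterwards. Its maximum is $M\psi(\max\{\lambda_0,\lambda_1\})$.

If $s\le\ell$, then $\lambda_0=1<\lambda_1$. If $s>\ell$, the left side of (7) at $\lambda_0$ equals $a\lambda_0(s-\ell-a)$, so $\lambda_0-\lambda_1$ has the sign of $s-\ell-a$. This proves the formula for $\Gamma_{temp}$ and the table.

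The constraint $m(t)\ge bt$ amounts to replacing $\ell$ by $\ell+2b/M$ in (6). Since $b=\ln(2/\tau)=o(M)$, Theorem 3.2 gives the lower bound on $\mathbf{Cost}(\tau)$.

For the upper bound, write $\mu$ for the unknown rotated center, and put

$$\Lambda(z)=\ln\frac{g_2(z)}{g_1(z)}=(1+a)\,z\cdot\mu-\frac a2|z|^2-\frac M2(s-\ell). \tag{8}$$

We first find a point $z$ with $|z|=O(\sqrt M)$ and $2f(z)/g_1(z)\ge3/2$. Any point with $\Lambda(z)\ge0$ passes this test. If $s\le\ell$, take $z=0$.

If $s>\ell$, define $\vartheta\in(0,90^\circ)$ by $\sin\vartheta=e^{-\kappa_{bb}}$, so that

$$\cos^2\vartheta=\frac{a(s-\ell)}{s(1+a)}.$$

On the sphere $|z|^2=M(s-\ell)/a$, the set $\{\Lambda\ge0\}$ is the cap of angular radius $\vartheta$ about $\mu$. Comparing the cap with its flat base shows that it occupies a fraction at least $\sin^{M-1}\vartheta/(2M)$ of the sphere. Among $\lceil M^2e^{\kappa_{bb}M}\rceil$ uniform points of the sphere, one therefore passes the test with probability $1-o(1)$.

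A point $z$ that passes has $e^{\Lambda(z)}\ge0.4$. Since $|\nabla\Lambda|=O(\sqrt M)$ nearby, we also have $e^\Lambda\ge1/4$ at each $z+e_i/M$, where $e_i$ is the $i$th unit vector. At these $M+1$ points,

$$\ln(2f/g_1-1)=\Lambda+O(\tau).$$

Taking differences in (8) determines each $\mu_i$ to within $O(M\tau)$. A draw from the mixture with this estimated center has total variation error $o(1)$. □

Figure 1 of [19] uses $\sigma_1=6$ and $\sigma_2=5$, for which $s=0.16<\ell=0.36\ldots$. That example lies in the first regime.

### 4.2 A Sharp Threshold for NP-Hardness

We now let the sampler read the program for the density. Fix rational $\sigma_1>\sigma_2$, and keep the coordinates of Section 4.1. Let $[z]$ denote $z$ rounded down to the grid $2^{-M}\mathbb Z^M$.

An instance is a Boolean circuit $\mathcal C$ mapping grid points of the box $[-M,M]^M$ to dyadic rationals. It defines

$$f(z)=\tfrac12g_1(z)e^{\mathcal C([z])}$$

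in the box, and $f=g_1/2$ outside. We are promised that $f$ is $\tau$-close to some $\pi^R$. The task is to output a grid point whose law is within $1/10$ in total variation of that of $[Z]$, where $Z\sim\pi^R$.

The randomized strong exponential time hypothesis (SETH) asserts that for each $\epsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{(1-\epsilon)n})$.

**Theorem 4.2.** *For this promise problem:*

1. *If $s\le\ell$, that is, if $\sigma_2^2\ln(\sigma_1/\sigma_2)\ge2$, there is a randomized polynomial-time sampler.*
2. *If $s>\ell$, there is none unless $\mathrm{NP}=\mathrm{RP}$.*
3. *Assume randomized SETH. For every $\epsilon\in(0,1)$ there is a $\kappa_0$ such that, if $\kappa_{bb}\ge\kappa_0$, no sampler runs in time $e^{(1-\epsilon)\kappa_{bb}M}|\mathcal C|^{O(1)}$.*

Part 1 is the algorithm of Theorem 4.1, carried out with polynomially many digits. For the other parts we encode a satisfying assignment in the direction of the narrow peak. The difficulty is that the circuit must evaluate this peak everywhere it matters, without knowing its center.

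Call a map $v:\{0,1\}^n\to\mathbb Z^M\setminus\{0\}$ *decodable at angle $\vartheta'$* if it is computable in time polynomial in $M$ and has a polynomial-time decoder. Given a rational $y\ne0$, the decoder must output a list containing every $w$ for which the angle between $y$ and $v(w)$ is at most $\vartheta'$.

**Proposition 4.1.** *Let $s>\ell$, and let $v$ be decodable at a fixed angle $\vartheta'>\vartheta$. For large $M$, one call to a sampler and polynomial extra work find, with probability at least $1/3$, the satisfying assignment of any uniquely satisfiable formula on $n$ variables.*

*Proof.* Let $\Lambda_w$ be (8) with center $\mu_w=|\mu|\,v(w)/|v(w)|$, and let $b=\ln(2/\tau)$. If $\Lambda_w(y)\ge-b$, then $y\ne0$ and

$$(1+a)\,y\cdot\mu_w\ \ge\ \frac a2|y|^2+\frac{M(s-\ell)-2b}2\ \ge\ |y|\sqrt{a\big(M(s-\ell)-2b\big)}.$$

The angle between $y$ and $v(w)$ is thus at most $\vartheta+o(1)$. Hence **the decoder lists $w$ whenever $\Lambda_w(y)\ge-b$.**

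On input $y$, the circuit runs the decoder and tests each listed assignment in the formula. If it finds the satisfying assignment $w^*$, it outputs $\ln(1+e^{\Lambda_{w^*}(y)})$ to within $\tau/4$. Otherwise, or if $y=0$, it outputs $0$. This circuit can be built from the formula in polynomial time.

Write $\Lambda=\Lambda_{w^*}$. The mixture centered at $\mu_{w^*}$ is $\frac12g_1(1+e^\Lambda)$, and we check that $f$ is $\tau$-close to it. In the box,

$$|\Lambda(z)-\Lambda([z])|=O(M^22^{-M})\le\tau/4.$$

If the circuit does not find $w^*$, then $\Lambda([z])<-b$, so $\ln(1+e^{\Lambda([z])})\le\tau/2$. Outside the box, $\Lambda<-b$ by (8). The promise therefore holds everywhere.

Finally, $g_2[\Lambda<\ln\tau]\le\tau$. A draw $Z$ from the mixture thus has $\Lambda(Z)\ge\ln\tau$, and hence $\Lambda([Z])\ge-b$, with probability at least $(1-\tau)/2$. Decoding the sampler's output reveals $w^*$ with probability at least $(1-\tau)/2-1/10\ge1/3$. □

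*Proof of Theorem 4.2, part 2.* We use two known results.

- A randomized polynomial-time algorithm solving uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$ [17].
- For each fixed $\delta>0$ there are polynomial-time encodings $v:\{0,1\}^n\to\{\pm1\}^M$, with $n\le M\le n^{O(1)}$, for which all messages whose codewords lie within Hamming distance $(1/2-\delta)M$ of a given word can be listed in polynomial time [15].

Fix $\vartheta'\in(\vartheta,90^\circ)$, put $\rho=\cos\vartheta'$, and take such a code with $\delta=\rho^2/8$. We show that it is decodable at angle $\vartheta'$.

Scale $y$ so that $|y|^2=M$, and suppose that $y\cdot v(w)\ge\rho M$. For $r\ge0$ let $y^r_i=\mathrm{sign}(y_i)\mathbf 1(|y_i|>r)$. Then

$$\int_0^\infty y^r\cdot v(w)\,dr\ge\rho M,\qquad |y^r\cdot v(w)|\le M/r^2.$$

The range $r>2/\rho$ contributes at most $\rho M/2$. Some $r$ therefore has $y^r\cdot v(w)\ge\rho^2M/4$.

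Replace the zeros of $y^r$ either all by $+1$ or all by $-1$. The two resulting words average to $y^r$, so one of them is within Hamming distance $(1/2-\delta)M$ of $v(w)$. As $r$ varies, at most $2(M+1)$ words arise, and they are found by sorting the $|y_i|$. List-decoding each of them gives the required decoder. Proposition 4.1 completes the proof. □

The mixtures in this reduction differ from (1) only by sign changes of the coordinates of $\mu$.

*Proof of Theorem 4.2, part 3.* By [1], randomized SETH implies the same assertion for formulas with at most one solution.

For some $\delta=\delta(\epsilon)\in(0,1)$ there are binary codes of rate at least $1-\epsilon/4$, with polynomial-time encoding and correction of $\delta M$ errors [7]. All large lengths $M$ are available, by juxtaposing boundedly many codewords of slightly higher rate and padding.

Write $\kappa=\kappa_{bb}$, assumed large. Choose

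$$\sin\vartheta'=2e^{-\kappa},\qquad j=\big\lfloor\log_2(\sqrt\delta\,e^\kappa/8)\big\rfloor .$$

Split a message into $j$ parts, and encode them as $v^{(0)},\dots,v^{(j-1)}\in\{0,1\}^M$. Set

$$v=1_M+\sum_i2^iv^{(i)}\in\{1,\dots,2^j\}^M.$$

Suppose that $y$ is within angle $\vartheta'$ of $v$. For some integer $r\in[0,2^j\sqrt M]$,

$$\big|\,ry/|y|-v\,\big|\le2^j\sqrt M\sin\vartheta'+1\le\tfrac12\sqrt{\delta M}.$$

Rounding $ry/|y|$ to the nearest point of $\{1,\dots,2^j\}^M$ then gives at most $\delta M$ wrong coordinates, so each binary layer can be corrected. Trying every $r$ shows that this encoding is decodable at angle $\vartheta'$.

For $\kappa\ge\kappa_0(\epsilon)$ the encoding carries at least $(1-\epsilon/2)\kappa M/\ln2$ bits. Given a formula on $n$ variables, take the least $M$ for which this quantity is at least $n$. The supposed sampler and Proposition 4.1 then solve unique $k$-SAT in time $2^{(1-\epsilon/2)n}n^{O(k)}$ for every $k$, a contradiction. □

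### 4.3 Hardness without Small Persistence

Let $M$ be large and even, and let $\mu=1_M$. Let $\Sigma$ be diagonal, with half of its entries equal to $4$ and half equal to $1/4$. Take $L=M$. Then $\Delta=0$, so the two peaks have the same height. By (9) and (10) below, the set $\{g_2\ge g_1\}$ and its complement have mass bounded below at every $\beta\in(0,1]$. Both peaks therefore persist.

Here $m\ge0$, $m(1/2)=M/8$, and

$$D(t)=\frac M4\ln\Big(1+\frac94t(1-t)\Big).$$

For $0\le b\le M/4$ it follows that

$$\Gamma_{bb}(b)=\Gamma_{temp}=\frac M2\ln\frac54,\qquad \Gamma_{mh}\ge\Gamma_{temp}+\frac M8.$$

Thus $\mathbf{Cost}(\tau)\approx(5/4)^{M/2}$ for all $\tau\in[2e^{-M/4},1/100]$, and parallel tempering attains this cost.

## 5 Interpretation of the Exponents

The term $t=1$ in the definition of $J(\beta)$ is $(1-\beta)\Delta$. It measures the mass that the narrow component loses on heating, which is the persistence effect of [19]. The maximum over $t$ measures something more restrictive: the mass that the two tempered components share.

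The minimax theorem also gives $\Gamma_{bb}(0)=\inf_{\beta\ge0}J(\beta)$. Apart from the tolerance $b$, the three exponents are thus the infima of the same convex function over

$$\{1\},\qquad[0,1],\qquad[0,\infty).$$

A sampler searching for a randomly rotated peak can usefully choose only the radius at which it looks. The wide component at inverse temperature $\beta$ explores the radius $\sqrt{M/\beta}$, so tempering has access to the radii above $\sqrt M$. If the best radius is among them, tempering is optimal. If it is smaller, heating moves the search in the wrong direction.

For (1) with $s>\ell$, the best radius corresponds to $\beta=a/(s-\ell)$. This explains the boundary $s=\ell+a$ in Theorem 4.1. As $s$ decreases to $\ell$, the best radius shrinks to zero and the search becomes trivial.

## 6 Conclusion

For two equally weighted normal peaks and small random-walk steps, Theorem 3.1 determines the rate of torpid mixing up to polynomial factors. The hardness suspected in [19] already occurs for the mixture (1), but only when $s>\ell$. Tempering has the optimal black-box exponent only in the smaller range $s\ge\ell+a$.

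A positive tolerance is necessary in our lower bounds for general samplers. Given exact real values of the exact mixture (1), one can subtract the wide component and read off $\mu$ from (8). The spectral gap results need no such tolerance, and apply to $f=\pi$ itself.

We have not determined the exact time exponent for circuits at every fixed $\sigma_1,\sigma_2$. Under SETH, Theorem 4.2 approaches the black-box exponent only as $\kappa_{bb}\to\infty$.

## Appendix A: Proof of the Spectral Gap Bounds

For $\beta\in(0,1]$, let $n_{1,\beta}$ and $n_{2,\beta}$ be the densities of $N(0,I/\beta)$ and $N(\mu,\Sigma/\beta)$. Put

$$\theta_\beta=\frac{\int g_2^\beta}{\int g_1^\beta}=e^{-(1-\beta)\Delta}\le1.$$

Since $f^\beta\asymp g_1^\beta+g_2^\beta$,

$$\frac{f^\beta}{\int f^\beta}\asymp n_{1,\beta}+\theta_\beta n_{2,\beta}. \tag{9}$$

Let $A=\{g_2\ge g_1\}$. A minimum is at most any weighted geometric mean, so (4) gives

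$$\omega(\beta):=\int\min\{n_{1,\beta},\theta_\beta n_{2,\beta}\}=n_{1,\beta}[A]+\theta_\beta n_{2,\beta}[A^c]\le e^{-J(\beta)}. \tag{10}$$

### A.1 Upper Bounds

We may assume $e^{-J_*}\le1/2$, since the gaps are at most one. By (9) and (10), $\phi_N[A]\ge c$, and $\phi_k[A^c]\ge c$ for every $k$.

Let $\beta=\beta_k$, let $v$ be uniform on $E$, and let $t$ attain $J(\beta)$. The stationary flow out of $A$ under $T_k$ is

$$F_k=\mathbb E\int\mathbf 1_A(z)\mathbf 1_{A^c}(z+v)\min\{\phi_k(z),\phi_k(z+v)\}\,dz\ \le\ C\,\mathbb E\,\frac{\int g_2(z)^{\beta t}g_1(z+v)^{\beta(1-t)}dz}{\int g_1^\beta}.$$

The last ratio is (4) with $\mu+v$ in place of $\mu$. The matrix $t(1-t)(tI+(1-t)\Sigma)^{-1}$ has norm at most one. By (3), the replacement therefore changes $m(t)$ by at most $|\mu||v|+|v|^2/2\le2$. Hence $F_k\le Ce^{-J_*}$.

Theorem 3.1 of [19], with $k^*=0$, states that

$$\mathbf{Gap}(P_{pt})\le12\max_k\frac{F_k}{\max\{\phi_k[A],\phi_N[A]\}\,\phi_k[A^c]}.$$

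This gives the bound for parallel tempering.

For simulated tempering, use the indicator of $A\times\{0,\dots,N\}$. It is preserved by $Q'$, so its Dirichlet form is at most $\max_kF_k$. Its variance is at least $c/(N+1)$. □

### A.2 Two Lemmas

Both lemmas use the Gaussian Poincaré inequality: if $\nu$ is normal with covariance at most $rI$, then $\mathrm{Var}_\nu(u)\le r\,\mathbb E_\nu|\nabla u|^2$.

**Lemma A.1.** *For $\beta\in[L^{-4},1]$, $\omega(\beta)\gtrsim e^{-J(\beta)}$.*

*Proof.* Let $t$ attain $J(\beta)$. Put $G=\beta(U_1-U_2)$ and $\nu=N(z_t,(\beta H_t)^{-1})$. By (2), $n_{1,\beta}e^{tG}=e^{-J(\beta)}\nu$, so

$$\omega(\beta)=e^{-J(\beta)}\,\mathbb E_\nu\min\{e^{-tG},e^{(1-t)G}\}. \tag{11}$$

Differentiating (4) gives $D'(t)+\beta m'(t)=-\mathbb E_\nu G$.

The variable $X=G-\mathbb E_\nu G$ is a polynomial of degree at most two in normal variables. Hypercontractivity [6, Chapter 5] gives $\mathbb EX^4\le81(\mathbb EX^2)^2$, and Hölder's inequality then gives $(\mathbb E|X|)^2\ge\mathbb EX^2/81$. Since $\mathbb EX_+=\mathbb EX_-=\mathbb E|X|/2$, the Cauchy-Schwarz inequality shows that $\{X\ge0\}$ and $\{X\le0\}$ each have probability at least $1/324$.

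If $t=0$, then $\mathbb E_\nu G\ge0$, and the minimum in (11) equals one on $\{X\ge0\}$. If $t=1$, then $\mathbb E_\nu G\le0$, and it equals one on $\{X\le0\}$.

If $0<t<1$, then $G=X$, and it suffices to prove that $p=\nu[|G|\le1]\gtrsim1$. We may assume $p<1/648$. Then $\{G>1\}$ and $\{G<-1\}$ each have probability at least $1/648$, so the truncation of $G$ to $[-1,1]$ has variance at least $c$. By the Poincaré inequality,

$$c\le L^5\,\mathbb E_\nu\big[|\nabla G|^2\mathbf 1(|G|\le1)\big]\le L^5\big(\mathbb E_\nu|\nabla G|^4\big)^{1/2}p^{1/2}.$$

The coefficients of the affine map $\nabla G$, and the mean and covariance of $\nu$, are bounded by powers of $L$. Hence $p\gtrsim1$. □

**Lemma A.2.** *Let $\nu$ be normal with covariance between $L^{-1}I$ and $L^5I$. Its Metropolis-Hastings kernel $K$ with proposal $S$ satisfies $\mathbf{Gap}(K)\gtrsim1$.*

*Proof.* This is the usual conductance argument for ball walks [10]. Put $V=-\ln\nu$ and $r=L^{-4}/4$. Suppose that $|z-z'|\le r$, and let $E_z=\{v\in E:\nabla V(z)\cdot v\le0\}$. Since $\nabla^2V\preceq LI$, an increment in $E_z$ is accepted with probability at least $1/e$ from both $z$ and $z'$.

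The set $E_z$ is convex and contains a ball of radius $L^{-2}/2$. Therefore $(z+E_z)\cap(z'+E_z)$ contains a translate of $(1-L^{-2}/2)E_z$. As $M\le L^2$, its volume is at least $\mathrm{vol}(E)/4$. Thus $K(z,\cdot)$ and $K(z',\cdot)$ share mass at least $c_0=1/(4e)$.

Given a set $B$, put

$$B_1=\{z\in B:K(z,B^c)<c_0/2\},\qquad B_2=\{z\in B^c:K(z,B)<c_0/2\},$$

and let $B_3$ be the rest of the space. The sets $B_1$ and $B_2$ are at distance at least $r$. By reversibility, the flow out of $B$ is at least $c_0\nu[B_3]/4$.

If $\nu[B_1]\le\nu[B]/2$ or $\nu[B_2]\le\nu[B^c]/2$, then $\nu[B_3]\ge\nu[B]\nu[B^c]/2$. Otherwise, the Poincaré inequality for $\min\{\mathrm{dist}(\cdot,B_1),r\}$ gives $r^2\nu[B_1]\nu[B_2]\le L^5\nu[B_3]$.

In both cases the flow divided by $\nu[B]\nu[B^c]$ is $\gtrsim1$. By [8], the gap is at least one eighth of the square of the infimum of this ratio. □

### A.3 Lower Bounds

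Assume that the ladder is regular. Following the mixture decomposition of [3], split each level exactly into two parts:

$$h_{j,k}=\phi_k\,\frac{g_j^{\beta_k}}{g_1^{\beta_k}+g_2^{\beta_k}},\qquad p_{j,k}=\int h_{j,k},\qquad \nu_{j,k}=\frac{h_{j,k}}{p_{j,k}}.$$

Write $\theta_k=\theta_{\beta_k}$, which is nondecreasing in $k$. By (9),

$$p_{1,k}\asymp1,\qquad p_{2,k}\asymp\theta_k,\qquad \nu_{j,k}\asymp n_{j,\beta_k}. \tag{12}$$

We record three consequences.

First, both $\min_r\int(u-r)^2h$ and $\iint(u(y)-u(z))^2\min\{h(y),h(z)\}S(z,dy)\,dz$ are monotone and homogeneous in $h$. Lemma A.2, together with (12) and $h_{j,k}\le\phi_k$, therefore gives

$$p_{j,k}\mathrm{Var}_{\nu_{j,k}}(u)\lesssim\mathscr E_{T_k}(u). \tag{13}$$

Second, $n_{j,\beta_k}\ge(\beta_k/\beta_{k+1})^{M/2}n_{j,\beta_{k+1}}$, so

$$\nu_{j,k}\ge c\,\nu_{j,k+1}. \tag{14}$$

Third, let $k_*$ be a level attaining $J_*$. By Lemma A.1,

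$$\omega:=\int\min\{h_{1,k_*},h_{2,k_*}\}\gtrsim e^{-J_*},\qquad \omega\le C\theta_{k_*}. \tag{15}$$

**Parallel tempering.** Fix $u\in L_2(\pi_{pt})$, and write $\mathscr E=\mathscr E_{P_{pt}}(u)$. The holding probabilities give $\mathscr E\ge\frac14\max\{\mathscr E_T(u),\mathscr E_Q(u)\}$.

For a vector of labels $\eta\in\{1,2\}^{N+1}$, let $h_\eta(x)=\prod_kh_{\eta_k,k}(x_k)$ and $p(\eta)=\int h_\eta$. Let $\bar u(\eta)$ be the mean of $u$ under $h_\eta/p(\eta)$, and put $V(\eta)=\int(u-\bar u(\eta))^2h_\eta$. Since $\sum_\eta h_\eta=\pi_{pt}$,

$$\mathrm{Var}_{\pi_{pt}}(u)=\sum_\eta V(\eta)+\mathrm{Var}_p(\bar u).$$

Tensorization of variance for each product measure $h_\eta/p(\eta)$, followed by (13) and summation over $\eta$, gives

$$\sum_\eta V(\eta)\lesssim\mathscr E. \tag{16}$$

To bound $\mathrm{Var}_p(\bar u)$, form a graph on label vectors with two kinds of edges $e=\{\eta,\eta'\}$.

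- A *flip* changes the label at $k_*$. Its weight is $W_e=\omega\max\{p(\eta),p(\eta')\}$.
- An *exchange* transposes unequal labels at adjacent levels. Its weight is $W_e=\min\{p(\eta),p(\eta')\}$.

We claim that

$$\sum_eW_e\big(\bar u(\eta)-\bar u(\eta')\big)^2\lesssim\mathscr E. \tag{17}$$

For a flip, $\min\{h_\eta,h_{\eta'}\}$ has mass at least $W_e$. The corresponding term is therefore at most $2V(\eta)+2V(\eta')$.

For an exchange at levels $k,k+1$, let $x'$ be $x$ with these two coordinates transposed. Put $\xi_\eta(x)=\min\{h_\eta(x),h_{\eta'}(x')\}$. By (14), $\xi_\eta$ has mass at least $cW_e$. Passing from $\bar u(\eta)$ to $\bar u(\eta')$ through $u(x)$ and $u(x')$ bounds the corresponding term by

$$C\Big[V(\eta)+V(\eta')+\int(u(x)-u(x'))^2\xi_\eta(x)\,dx\Big].$$

For fixed $k$ we have $\sum_\eta\xi_\eta(x)\le\min\{\pi_{pt}(x),\pi_{pt}(x')\}$. The integrals thus sum to at most $C(N+1)^2\mathscr E_Q(u)$. Each vertex meets at most $N+1$ edges, so (17) follows from (16).

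Now identify $\eta$ with the set of levels carrying label 2. Since $p$ is a product measure,

$$\mathrm{Var}_p(\bar u)\le\sum_\eta\sum_{k\in\eta}p(\eta)\big(\bar u(\eta)-\bar u(\eta\setminus\{k\})\big)^2. \tag{18}$$

Given $k\in\eta$, list the elements of $\eta$ lying between $k_*$ and $k$, inclusive, as $k_1,\dots,k_d=k$, in order of distance from $k_*$. We join $\eta$ to $\eta\setminus\{k\}$ in $d$ stages.

In the first stage, move the element $k_1$ to $k_*$ by exchanges, and delete it by a flip. While it is at level $l$, (12) and the monotonicity of $\theta$ show that the current set has probability at least

$$c\,p(\eta)\,\theta_l/\theta_{k_1}\ \ge\ c\,\theta_{k_*}p(\eta).$$

After the flip the set is $\eta\setminus\{k_1\}$, which has probability at least $cp(\eta)$.

In stage $i\ge2$, move $k_i$ to the vacant level $k_{i-1}$, reaching $\eta\setminus\{k_i\}$. The intermediate sets are $(\eta\setminus\{k_{i-1},k_i\})\cup\{l\}$, with $l$ between $k_{i-1}$ and $k_i$. Their probabilities are at least

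$$c\,p(\eta)\frac{\theta_l}{\theta_{k_{i-1}}\theta_{k_i}}\ge c\,p(\eta).$$

By (15), every edge of the path has $W_e\ge c\,\omega\,p(\eta)$. The path has at most $N+1$ edges, and each of its vertices differs from $\eta$ at no more than three levels. A given edge is therefore used by at most $(N+2)^4$ pairs $(\eta,k)$.

Applying the Cauchy-Schwarz inequality along the paths in (18), and then (17), gives $\mathrm{Var}_p(\bar u)\lesssim\mathscr E/\omega$. With (15) and (16), this proves $\mathbf{Gap}(P_{pt})\gtrsim e^{-J_*}$.

**Simulated tempering.** Decompose the stationary law into the $2(N+1)$ parts $h_{j,k}/(N+1)$, and let $\bar u(j,k)$ be the mean of $u$ on each part. Write $\mathscr E=\mathscr E_{P_{st}}(u)$. By (13), the total variance within the parts is $\lesssim\mathscr E$. The two comparisons used for (17), now applied to $\min\{h_{1,k_*},h_{2,k_*}\}$ and $\min\{h_{j,k},h_{j,k+1}\}$, give

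$$\omega\big(\bar u(1,k_*)-\bar u(2,k_*)\big)^2\lesssim\mathscr E,$$

$$\min\{p_{j,k},p_{j,k+1}\}\big(\bar u(j,k)-\bar u(j,k+1)\big)^2\lesssim\mathscr E.$$

Join $(j,k)$ to $(1,k_*)$ by moving to level $k_*$ and then changing the label if necessary. Between $k$ and $k_*$ we have $\theta_l\ge\theta_k\theta_{k_*}$, so every coefficient along this path is at least $c\,\omega\,p_{j,k}$. Hence

$$\sum_{j,k}p_{j,k}\big(\bar u(j,k)-\bar u(1,k_*)\big)^2\lesssim\mathscr E/\omega.$$

This bounds the variance between the parts, and completes the proof of Theorem 3.1. □

## Appendix B: Proof of the Black-Box Bound

Let $t$ attain $\Gamma_{bb}(b)$. We may assume $t>0$, since $D(0)=0$. Then $m(t)>0$, so $\mu\ne0$ and $z_t\ne0$.

Consider the closed set

$$B=\{g_2\ge\tau g_1/2\}=\{U_2\le U_1+b\}.$$

For $z\in B$, equation (2) and the inequality $m(t)\ge bt$ give

$$(z-z_t)^TH_t(z-z_t)\le|z|^2. \tag{19}$$

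In particular $0\notin B$.

Let $p_r$ be the fraction of the sphere of radius $r$ that lies in $B$, and put $\epsilon=1/(M\sqrt L)$. Dilate that part of the sphere by all factors in $[1,1+\epsilon]$. By (19) and $H_t\preceq LI$, the resulting set lies in the ellipsoid

$$(z-z_t)^TH_t(z-z_t)\le(1+1/M)^2r^2.$$

Comparing volumes gives $p_r\big((1+\epsilon)^M-1\big)\le(1+1/M)^Me^{-D(t)}$. Therefore

$$p_r\le\sqrt L\,e^{1-D(t)}\qquad\text{for every }r>0. \tag{20}$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\tau/2]$ and equals one on $[\tau,\infty)$. Set

$$f=\tfrac12g_1+\tfrac12\chi(g_2/g_1)\,g_2,\qquad f^R(z)=f(R^{-1}z).$$

Then $f^R$ is smooth and $\tau$-close to $\pi^R$, and it equals $g_1/2$ outside $RB$.

Draw $R$ uniformly from the orthogonal group. Run a sampler on the function $g_1/2$, obtaining at most $q$ query points and one output point, all independent of $R$. If none of these points lies in $RB$, the run on $f^R$ with the same random choices is identical, and its output is outside $RB$. By (20), the output on $f^R$ therefore lies in $RB$ with probability at most $(q+1)\sqrt L\,e^{1-D(t)}$.

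On the other hand, $g_2[B^c]\le\tau/2$, so $\pi^R[RB]\ge1/2-\tau/4$. A correct sampler must output a point of $RB$ with probability at least $0.39$. Hence $q+1\ge e^{D(t)}/(8\sqrt L)$, which proves Theorem 3.2. □
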